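# Softmax Attention in Almost-Linear Time with Head Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ tokens takes quadratic time when it is computed from the definition. At low temperature it is at least as hard as maximum inner product search, and its complexity depends on the head dimension $d$. Near-linear algorithms are known for $d\le 3$. For $d=4$, the best known running time is about $n^{4/3}$, a bound that goes back to geometric algorithms of the early 1990s.

We show that this barrier can be broken. For every fixed $\gamma>0$, attention with head dimension four and entries bounded by $B$ can be computed deterministically, to entrywise error $\epsilon$, in time
$$O\big(n\,B^{\gamma}\log^4(nB/\epsilon)\big).$$
This is almost linear whenever $B$ and $1/\epsilon$ are polynomial in $n$. The algorithm also supports autoregressive decoding. Four is the largest dimension with such an algorithm, unless Hopcroft's point–line incidence problem can be solved in almost-linear time.

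## 1 Introduction

Attention [VSP+17] is the operation through which the tokens of a transformer interact. Each query is compared with every key, a softmax turns the scores into weights, and the weights are used to average the values. The number of comparisons is quadratic in the context length.

**Definition 1.1 (Approximate attention).** The input consists of queries $q_1,\dots,q_n\in[-B,B]^d$, keys $k_1,\dots,k_n\in[-B,B]^d$, values $v_1,\dots,v_n\in[-B,B]^{d_v}$, and an accuracy $\epsilon$. Define
$$\mathsf{Att}(q):=\frac{\sum_{j}\exp(\langle q,k_j\rangle)\,v_j}{\sum_j \exp(\langle q,k_j\rangle)}.$$
The task is to output every $\mathsf{Att}(q_i)$ with $\ell_\infty$ error at most $\epsilon$.

The inverse temperature is absorbed into $B$. When $B$ is small, one polynomial approximates the exponential on all scores, which gives a fast algorithm [AS23]. When $B$ is polynomial in $n$, a query may concentrate on a few keys, and the algorithm has to find them.

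Gupta, Huang, Saha, Xu and Ye [GHS+25] gave a subquadratic algorithm in this regime for every fixed $d$. Huang and Chen [HC26] improved it to match the best known bound for batch maximum inner product search. Their running time is near-linear for $d\le3$ and about $n^{4/3}$ for $d=4$. This leaves the following question.

> *What is the largest head dimension for which attention with polynomially bounded entries can be computed in almost-linear time?*

### 1.1 Our Result

We show that the answer is at least four, and give evidence that it is exactly four.

**Theorem 1.2 (Main result, informal version of Theorem 11.1).** Suppose that

- the head dimension is $d=4$, and $d_v=O(1)$;
- $B$ and $1/\epsilon$ are bounded by arbitrary fixed polynomials in $n$;
- $\gamma>0$ is a constant.

Then there is a deterministic algorithm that

- preprocesses the keys and values in time $O(n^{1+\gamma})$;
- answers each attention query in time $O(n^{\gamma})$;
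- inserts a new key and value in amortized time $O(n^{\gamma})$.

The table compares exponents of $n$ in this regime, omitting lower-order factors.

| Head dimension | [GHS+25] | [HC26] | This paper |
|---|---|---|---|
| $3$ | $5/3$ | $1$ | $1$ |
| $4$ | $7/4$ | $4/3$ | $\mathbf 1$ |
| $5$ | $9/5$ | $4/3$ | at least as hard as Hopcroft's problem |

The same data structure solves exact maximum inner product search in $\mathbb R^4$ and exact nearest neighbor search in $\mathbb R^3$, for polynomially bounded integer coordinates. It also evaluates Gaussian softmax weights on three-dimensional point clouds (Corollary 11.2).

The result has three limitations:

- The dependence on $B$ is $B^\gamma$ rather than polylogarithmic, so it does not replace earlier algorithms for exponentially large entries.
- The constants that depend on $\gamma$ are very large.
- Running times count real arithmetic operations.

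**Roadmap.** Section 2 discusses earlier work, Section 3 outlines the proof, and Section 4 fixes notation. Sections 5 to 8 prove a decomposition theorem for nonnegative inner products in $\mathbb R^5$. Section 9 turns it into a search tree. Section 10 treats head dimension five, and Section 11 proves the main result.

## 2 Related Work

### 2.1 Attention Theory

**Algorithms.** Expanding a kernel into polynomial moments is the basis of the fast Gauss transform [GS91] and of the bounded-entry algorithm of [AS23]. For large entries, [GHS+25] discard the keys whose scores are far below the maximum, and sum the moments of the remaining keys by range searching. We use this scheme as well. Our contribution is the search structure.

**Relation to inner product search.** Large-entry attention is at least as hard as maximum inner product search [GHS+25]. Huang and Chen [HC26, Conjecture 9.1] conjecture that the two problems have the same exponent in each dimension, and leave a reduction for $d\ge4$ open. For polynomially bounded entries, we show that both exponents equal one at $d=4$. We do not give a black-box reduction.

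### 2.2 Geometric Searching

**Extreme point queries.** The classical bound for $n$ inner product queries on $n$ points in $\mathbb R^d$ is about $n^{2-2/(\lfloor d/2\rfloor+1)}$ [Mat92, MS93]. At $d=4$ this is $n^{4/3}$, as is the bound for bichromatic closest pair in $\mathbb R^3$ [AESW91]. Erickson [Eri96] related halfspace emptiness in $\mathbb R^5$ to Hopcroft's problem through a quadratic lifting. Section 10 is an application of his lifting.

**Convex geometry.** The classes in Section 5 are a form of Macbeath regions, or bounded balls in a Hilbert-type metric. Such regions are a standard tool for approximating convex bodies [AFM17, AM18]. Sections 6 and 7 use quantitative versions of a classical fact: boundary points of a convex body with high-dimensional normal cones lie on low-dimensional sets [AK52, Zaj79]. The update in Section 9 is the parallel cut from the ellipsoid method.

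## 3 Technique Overview

**From attention to nonnegative inner products.** If $z\ge\max_j\langle q,k_j\rangle$, then each slack $z-\langle q,k_j\rangle$ is a nonnegative inner product of two vectors in $\mathbb R^5$. When $z$ is close to the maximum, only slacks of order $\log(nB/\epsilon)$ matter. We want to express the corresponding keys as a union of a few precomputed sets.

**Measuring progress by volume.** We enclose the keys and the queries in two ellipsoids and rescale both to balls. A pair whose normalized slack is nearly zero is called a contact. We divide the contacts among blocks, each of which has its keys or its queries in a thin slab. Passing to a block of width $\rho$ shrinks a determinant by a factor $O(\rho)$. The determinant starts at $B^{O(1)}$, so it suffices to keep $\sum\rho^\gamma$ small over the blocks containing any one key or query.

**Three types of keys.** We classify a key by the approximate dimension of the span of its contacts.

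- In dimension at most two, the contacts meet only polylogarithmically many thin classes of queries.
- In dimension four, the contacts determine the key, so these keys form a bounded number of tiny clusters.
- In dimension three, the keys lie along boundedly many curves, whose tangents move almost monotonically.

**Charging along a curve.** The third type is the main difficulty. We subdivide each curve into a deep tree. A query that touches many children of a node must lie near one of a few two-dimensional subspaces, and hence in one of a few classes.

Now follow a path from the root to a leaf. Only a few classes can occur at a constant fraction of its nodes, and the keys in the leaf pay for those classes. Every other query in contact with the leaf branches rarely along the path. A query has few such paths, so it pays for these contacts itself.

## 4 Preliminary

Section 4.1 gives notation, Section 4.2 proves a linear algebra fact, and Section 4.3 defines decompositions.

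### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean norm. All subspaces are linear. A *slab of width $\rho$* is a set $\{z:|\langle u,z\rangle|\le\rho\}$ with $\|u\|=1$.

We work in the real RAM, with arithmetic, comparisons and roots of constant-degree polynomials. In particular, a $5\times5$ singular value decomposition takes constant time. Constants in running times may depend on $\gamma$.

### 4.2 Basic Linear Algebra

Unit vectors $b_1,\dots,b_j$ are *$\lambda$-independent* if each has distance at least $\lambda$ from the span of the preceding ones.

**Fact 4.1.** Let $b_1,\dots,b_j$ be $\lambda$-independent, where $j\le4$ and $\lambda\le1$. Put $\kappa:=8/\lambda^4$ and $h:=\sum_i b_i$. Every $z$ in their span satisfies the following.

- **Part 1.** $\|z\|\le\kappa\sum_i|\langle b_i,z\rangle|$.
- **Part 2.** Let $\eta,\xi\ge0$ and $16\kappa\eta\le1$. If $\langle b_i,z\rangle\ge-\eta\|z\|-\xi$ for all $i$, then
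$$\|z\|\le2\kappa\langle h,z\rangle+16\kappa\xi .$$

*Proof.* The matrix with columns $b_i$ has singular values at most $2$, and their product is at least $\lambda^4$. The smallest is therefore at least $1/\kappa$, which gives Part 1.

Under the hypothesis of Part 2, we have $\sum_i|\langle b_i,z\rangle|\le\langle h,z\rangle+8\eta\|z\|+8\xi$. Apply Part 1 and use $8\kappa\eta\le1/2$. ∎

### 4.3 Contacts and Decompositions

**Definition 4.2.** Let $X$ and $Y$ be finite subsets of the unit ball of $\mathbb R^r$. We call their elements keys and queries, respectively.

- The pair $(X,Y)$ is *$\tau$-nonnegative* if $\langle x,y\rangle\ge-\tau$ on $X\times Y$.
- A *contact* is a pair $(x,y)$ with $\langle x,y\rangle\le\tau$. The set of queries in contact with $x$ is $C(x)$.
- A *block of width $\rho$* is a product $S\times T\subseteq X\times Y$, together with a slab of width $\rho$ that contains $S$ or contains $T$.
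- A *decomposition* is a family of pairwise disjoint blocks whose union contains every contact. Empty blocks are discarded.
- For a fixed $\gamma$, the *load* of a key or query is the sum of $\rho^\gamma$ over the blocks in which it occurs.

Throughout Sections 5 to 7, we assume that $2\le r\le5$ and that $(X,Y)$ is a $\tau$-nonnegative pair of nonempty sets of unit vectors.

## 5 Queries Fall into Thin Classes

This section groups together queries that have comparable slack at every key.

**Lemma 5.1.** Let $\tau\le\delta\le1/10$. There are an absolute constant $C_0$ and a partition of $Y$ into *classes* with the following properties.

- **Part 1.** A class that contains a query in contact with some key lies in a slab of width $12\delta$.
- **Part 2.** For every subspace $W$ of dimension at most two, the queries within distance $\delta$ of $W$ meet at most $L:=C_0\log^2(1/\delta)$ classes.

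*Proof.* Define $f_y(x):=\langle x,y\rangle+2\delta\ge\delta$. Call $y$ and $y'$ *$C$-similar* if $1/C\le f_y/f_{y'}\le C$ on $X$. Choose a maximal set of queries, called centers, of which no two are $2$-similar. Assign each query to a $2$-similar center. This defines the classes.

**Proof of Part 1.** Let $(x,y)$ be a contact. Any $y'$ in the class of $y$ is $4$-similar to $y$. Hence $-\tau\le\langle x,y'\rangle\le4f_y(x)\le12\delta$.

**Proof of Part 2.** We first count the centers that are $C$-similar to a fixed query $y_0$. Consider the seminorm
$$\|z\|_*:=\max_{x\in X}\frac{|\langle x,z\rangle|}{f_{y_0}(x)}.$$
These centers are within distance $C$ of $y_0$ in this seminorm. For two of them, $y$ and $y'$, some $x$ satisfies $f_y(x)>2f_{y'}(x)$, after exchanging their names if necessary. Then $f_y(x)-f_{y'}(x)>f_{y_0}(x)/C$, so $\|y-y'\|_*>1/C$. By the volume bound for packings, there are at most $(1+2C^2)^5$ such centers.

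Now enlarge $W$ to dimension two, and let $\pi$ be the orthogonal projection onto it. A query within $\delta$ of $W$ has $\|\pi y\|\ge1/2$. Divide these queries according to the quadrant of $W$ that contains $\pi y$.

In one quadrant, let $y_1,y_2$ be queries whose projections have extreme angles. Every query of that quadrant satisfies $\pi y=a_1\pi y_1+a_2\pi y_2$ with $a_1,a_2\ge0$. Since $\langle\pi y_1,\pi y_2\rangle\ge0$, we have $a_1,a_2\le2$. It follows that $\|y-a_1y_1-a_2y_2\|\le5\delta$.

Put $\alpha_i(x):=\max\{0,\langle x,y_i\rangle\}\in[0,1]$ and
$$F_y:=(a_1+\delta)\alpha_1+(a_2+\delta)\alpha_2+\delta .$$
We have $|\langle x,y\rangle-a_1\alpha_1(x)-a_2\alpha_2(x)|\le9\delta$, and therefore $|f_y-F_y|\le10\delta$. Both functions are at least $\delta$, so they agree within a factor $11$.

Group the queries by the dyadic intervals containing $a_1+\delta$ and $a_2+\delta$. This gives $O(\log^2(1/\delta))$ groups. Any two members of a group are $242$-similar, so their centers are all $484$-similar to one fixed member. By the packing bound, each group meets $O(1)$ classes. ∎

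## 6 Three Types of Keys

Section 6.1 chooses the parameters. Section 6.2 classifies the keys, and Section 6.3 handles the rigid ones.

### 6.1 Parameters

Fix $\gamma\in(0,1)$ and a target load $\ell\in(0,1)$. We choose the following constants in order. None depends on $X$ or $Y$.

1. Choose an integer $m$ with $m^{\gamma/4}\ge12$.
2. Choose $\delta\le1/10$ so small that, with $L$ as in Lemma 5.1,
$$(4m^2L/\gamma)\,(12\delta)^\gamma\le\ell/3. \tag{1}$$
3. Put $\kappa:=8/\delta^4$ and $\eta:=\delta/(16\kappa m)$. Partition the unit sphere into a finite number $M$ of *cells* of diameter at most $\eta$. Put $J:=M^42^M$.
4. Choose an integer $N\ge1$ so large that
$$J\,m^{\gamma N/2}\,(12\kappa m^{-N})^\gamma\le\ell/3. \tag{2}$$
5. Put $\zeta:=\eta m^{-N}/100$.
6. Choose $\tau>0$ sufficiently small in terms of all the preceding constants. In particular, we require $\tau\le\zeta^2$ and $2\tau+200\kappa\sqrt\tau\le\tau^{1/3}$.

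### 6.2 Definitions

**Definition 6.1.** A key $x$ is

- *flat* if $C(x)$ lies within distance $\delta$ of a subspace of dimension at most two;
- *rigid* if it is not flat, and there are $r-1$ queries that are $\zeta$-independent and each have inner product at most $\tau^{1/3}$ with $x$;
- *curved* otherwise.

If $x$ is not flat, a greedy choice gives $\delta$-independent queries $b_1(x),b_2(x),b_3(x)\in C(x)$. Let $E_x$ be their span.

For $r\le3$ every key is flat, because $C(x)$ is within distance $\tau$ of $x^\perp$. For $r=4$ every key is flat or rigid. Thus curved keys occur only when $r=5$. A curved key $x$ satisfies
$$y\in Y,\quad \langle x,y\rangle\le\tau^{1/3}\quad\Longrightarrow\quad \operatorname{dist}(y,E_x)\le\zeta, \tag{3}$$
since otherwise $b_1(x),b_2(x),b_3(x),y$ would make it rigid.

### 6.3 Rigid Keys Form Few Clusters

**Lemma 6.2.** Put $\kappa':=8/\zeta^4$. The rigid keys can be partitioned into at most $J'$ sets, each contained in a slab of width $50\kappa'\tau^{1/3}$. The number $J'$ depends only on $\zeta$.

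*Proof.* Fix $r-1$ witness queries for each rigid key, and put $\eta':=1/(16\kappa')$. Group the keys so that, within a group, the keys are within $\eta'$ of each other, and so are their corresponding witnesses. The number of groups is bounded in terms of $\eta'$.

Let $x,x'$ belong to one group, with witnesses $b_i$ and $b_i'$. Let $E$ be the hyperplane spanned by the $b_i$, with unit normal $\nu$. By Part 1 of Fact 4.1, the component of $x$ in $E$ has norm at most $4\kappa'\tau^{1/3}\le1/2$. Hence
$$c:=\langle\nu,x'\rangle/\langle\nu,x\rangle\in[0,2],\qquad e:=x'-cx\in E .$$
Nonnegativity and the witness conditions give
$$\langle b_i,e\rangle\ge-3\tau^{1/3},\qquad \langle b_i',-e\rangle\ge-3\tau^{1/3}.$$

Since $\|b_i-b_i'\|\le\eta'$, Part 2 of Fact 4.1 applies to both $e$ and $-e$, with $\xi=3\tau^{1/3}$. Adding its two conclusions gives $\|e\|\le48\kappa'\tau^{1/3}$. Therefore $|\langle b_1,x'\rangle|\le50\kappa'\tau^{1/3}$ for every $x'$ in the group. ∎

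## 7 Curved Keys Are Ordered

In this section $r=5$. Section 7.1 assigns a tangent and a height to each curved key. Section 7.2 shows that the tangents move almost monotonically with the height. Section 7.3 uses this to locate the queries that touch many different heights.

### 7.1 Definitions

Put two curved keys $x,x'$ in the same *group* if

- $x$ and $x'$ lie in the same cell;
- $b_i(x)$ and $b_i(x')$ lie in the same cell, for each $i=1,2,3$;
- $C(x)$ and $C(x')$ meet exactly the same cells.

There are at most $J$ groups. Fix a group $\Gamma$ and a member $x_0$. Write
$$b_i:=b_i(x_0),\qquad E:=E_{x_0},\qquad h:=b_1+b_2+b_3,\qquad C(\Gamma):=\bigcup_{x\in\Gamma}C(x).$$
Let $\pi$ be the orthogonal projection onto the two-dimensional space $E^\perp$.

**Coordinates.** By Part 1 of Fact 4.1, $\|\pi x_0\|\ge1-3\kappa\tau\ge3/4$. Choose an orthonormal basis $w_0,w_1$ of $E^\perp$ with $w_0=\pi x_0/\|\pi x_0\|$. Every $x\in\Gamma$ has $\langle w_0,x\rangle\ge3/4-\eta\ge1/2$. Define
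$$\hat x:=x/\langle w_0,x\rangle,\qquad s_x:=\langle w_1,\hat x\rangle .$$
Then $\pi\hat x=w_0+s_xw_1$ and $|s_x|\le2$.

**Tangents.** For $x\in\Gamma$ and $z\in E_x^\perp$, we have $|\langle b_i,z\rangle|\le\eta\|z\|$. The component of $z$ in $E$ therefore has norm at most $3\kappa\eta\|z\|\le\|z\|/4$. So $\pi$ maps $E_x^\perp$ bijectively onto $E^\perp$.

Let $t_x\in E_x^\perp$ be the vector with $\pi t_x=w_1$. Then $\|t_x\|\le2$, and $t_{x'}-t_x\in E$ for all $x,x'\in\Gamma$. By (3),
$$|\langle y,t_x\rangle|\le2\zeta\qquad\text{for all }y\in C(x). \tag{4}$$

**Heights.** For $x\in\Gamma$ and $y\in C(\Gamma)$, define
$$\varphi(x):=\langle h,t_x\rangle,\qquad g_y(x):=\langle y,t_x\rangle+2\kappa\eta\,\varphi(x).$$
We call $\varphi(x)$ the *height* of $x$. It satisfies $|\varphi(x)|\le6\eta<1/2$.

### 7.2 Monotonicity

**Lemma 7.1.** The group $\Gamma$ has the following properties.

- **Part 1.** If $\varphi(x')-\varphi(x)\ge m^{-N}$, then $g_y(x')\ge g_y(x)-24\zeta$ for every $y\in C(\Gamma)$.
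- **Part 2.** The keys whose heights lie in a given interval of length $m^{-N}$ are contained in a slab of width $12\kappa m^{-N}$.

*Proof.* For $x,x'\in\Gamma$, put $\Delta:=s_{x'}-s_x$ and
$$e:=\hat x'-\hat x-\Delta t_x,\qquad e':=\hat x-\hat x'+\Delta t_{x'},\qquad \xi:=4\tau+2\zeta|\Delta| .$$
Both $e$ and $e'$ lie in $E$, and
$$e+e'=\Delta\,(t_{x'}-t_x). \tag{5}$$

For $y\in C(x)$, we have $\langle y,\hat x'\rangle\ge-2\tau$ and $\langle y,\hat x\rangle\le2\tau$. Together with (4), this gives $\langle y,e\rangle\ge-\xi$. Every element of $C(\Gamma)$ is within $\eta$ of an element of $C(x)$, so
$$\langle y,e\rangle\ge-\eta\|e\|-\xi\qquad\text{for all }y\in C(\Gamma).$$
This holds in particular for $b_1,b_2,b_3$. We obtain
$$\|e\|\le2\kappa\langle h,e\rangle+16\kappa\xi,\qquad \langle h,e\rangle\ge-8\xi,\qquad \langle y+2\kappa\eta h,e\rangle\ge-2\xi. \tag{6}$$
The first inequality is Part 2 of Fact 4.1. The second follows because $\|e\|\ge0$. The third follows by substituting the first into the preceding display and using $16\kappa\eta\le1$. Exchanging $x$ and $x'$ shows that (6) also holds for $e'$.

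**Proof of Part 1.** We first show that $|\Delta|\ge\sqrt\tau$. Suppose otherwise. Then $\xi\le6\sqrt\tau$, and (5) and (6) give
$$\|e\|+\|e'\|\le2\kappa\Delta\,(\varphi(x')-\varphi(x))+32\kappa\xi\le194\kappa\sqrt\tau .$$
Hence $\|\hat x'-\hat x\|\le200\kappa\sqrt\tau$, and so
$$\langle x,b_i(x')\rangle\le2\tau+200\kappa\sqrt\tau\le\tau^{1/3}.$$
By (3), $|\langle b_i(x'),t_x\rangle|\le2\zeta$. We also have $\langle b_i(x'),t_{x'}\rangle=0$. Thus $z:=t_{x'}-t_x\in E$ satisfies $|\langle b_i,z\rangle|\le2\zeta+\eta\|z\|$. Part 1 of Fact 4.1 gives $\|z\|\le8\kappa\zeta$. Then $\varphi(x')-\varphi(x)\le24\kappa\zeta<m^{-N}$, a contradiction.

It follows that $\xi/|\Delta|\le4\sqrt\tau+2\zeta\le6\zeta$. By (5) and the second inequality in (6),
$$\Delta\,(\varphi(x')-\varphi(x))\ge-16\xi .$$
If $\Delta$ were negative, this would give $\varphi(x')-\varphi(x)\le96\zeta<m^{-N}$. So $\Delta>0$.

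Finally, (5) and the third inequality in (6) give $\Delta\,(g_y(x')-g_y(x))\ge-4\xi$. Dividing by $\Delta$ proves Part 1.

**Proof of Part 2.** Fix a key $x$ with height in the interval, and let $x'$ be any other such key. Since $|\Delta|\le4$, we have $\xi\le12\zeta$. By (5) and (6),
$$\langle h,e\rangle\le4m^{-N}+8\xi\le5m^{-N},\qquad \|e\|\le10\kappa m^{-N}+192\kappa\zeta\le12\kappa m^{-N}.$$
Take a unit vector $u$ orthogonal to $x$ and $t_x$. Then $|\langle u,x'\rangle|\le|\langle u,\hat x'\rangle|=|\langle u,e\rangle|\le12\kappa m^{-N}$. ∎

### 7.3 Queries That Spread

Build a tree of half-open intervals with root $[-1/2,1/2)$. Split each interval into $m$ equal children, down to depth $N$.

A query $y$ *visits* an interval $I$ if some $x\in\Gamma$ in contact with $y$ has $\varphi(x)\in I$. It *spreads* at an internal node if it visits at least seven children of that node.

**Lemma 7.2.** The queries that spread at a given internal node meet at most $m^2L$ classes of Lemma 5.1.

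*Proof.* Let the node have length $\lambda$, so that $\lambda/m\ge m^{-N}$. For each child that contains the height of some key of $\Gamma$, fix one such key as its representative.

Suppose $y$ spreads at the node. List seven children that it visits, in increasing order. Let $x_1$ and $x_7$ be keys in contact with $y$ whose heights lie in the first and seventh. Let $x_3$ and $x_5$ be the representatives of the third and fifth.

Consecutive heights among $x_1,x_3,x_5,x_7$ differ by at least $\lambda/m$. Therefore
$$-24\zeta\le g_y(x_5)-g_y(x_3)\le g_y(x_7)-g_y(x_1)+48\zeta\le2\kappa\eta\lambda+52\zeta ,$$
where the first two steps use Part 1 of Lemma 7.1, and the last step uses (4).

Put $z:=t_{x_5}-t_{x_3}\in E$. Subtracting the term $2\kappa\eta(\varphi(x_5)-\varphi(x_3))$, which lies in $[0,2\kappa\eta\lambda]$, gives
$$|\langle y,z\rangle|\le2\kappa\eta\lambda+52\zeta\le3\kappa\eta\lambda .$$
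On the other hand, $\|z\|\ge\langle h,z\rangle/3\ge\lambda/(3m)$.

The query $y$ is within $\eta$ of $C(x_0)$, so (3) gives $\operatorname{dist}(y,E)\le\eta+\zeta\le2\eta$. Consequently,
$$\operatorname{dist}(y,E\cap z^\perp)\le2\eta+9\kappa\eta m\le\delta .$$
The subspace $E\cap z^\perp$ has dimension two and depends only on a pair of representatives. There are at most $m^2$ such pairs. Apply Part 2 of Lemma 5.1 to each. ∎

## 8 Contacts Have a Decomposition of Small Load

We now combine the three types of keys.

**Theorem 8.1.** Let $r\le5$ and $\gamma,\ell\in(0,1)$. There is $\tau=\tau(r,\gamma,\ell)\in(0,1)$ such that every $\tau$-nonnegative pair in the unit ball of $\mathbb R^r$ has a decomposition in which

- every width is at least $\tau$;
- every key and every query has load at most $\ell$.

*Proof.* First assume that all vectors have unit length. If $r=1$, there are no contacts. Otherwise, use the parameters of Section 6.1.

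**Heavy classes.** For a flat key $x$, call a class *heavy* if it meets $C(x)$. There are at most $L$ such classes.

For a group $\Gamma$ and a leaf $I$ of its interval tree, put $\Gamma_I:=\{x\in\Gamma:\varphi(x)\in I\}$. Call a class *heavy* for the keys of $\Gamma_I$ if it contains a spreading query at no fewer than $\gamma N/4$ of the $N$ proper ancestors of $I$. By Lemma 7.2, there are at most $4m^2L/\gamma$ such classes.

In both cases, a heavy class contains a query in contact with some key.

**The blocks.** We use three families.

1. For each class $T$, take $S_T\times T$, where $S_T$ consists of the flat and curved keys for which $T$ is heavy. Its width is $12\delta$, by Part 1 of Lemma 5.1.
2. For each group $\Gamma$ and leaf $I$, take $\Gamma_I\times T_{\Gamma,I}$. Here $T_{\Gamma,I}$ consists of the queries that visit $I$ and whose class is not heavy for $\Gamma_I$. Its width is $12\kappa m^{-N}$, by Part 2 of Lemma 7.1.
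3. For each set $S$ from Lemma 6.2, take $S\times Y$. Its width is $50\kappa'\tau^{1/3}$.

All these widths are at least $\tau$.

**Coverage and disjointness.** A pair with a rigid key lies in exactly one block of the third family. A pair with a flat key can lie only in the first-family block of its query's class, and it does so if it is a contact.

Now consider a pair $(x,y)$ with $x$ curved. If the class of $y$ is heavy for $x$, the pair lies in one block of the first family and in no other block. Otherwise, it can lie only in the second-family block of $x$, and it does so if it is a contact.

**Load of the first family.** A query occurs in at most one block, and a key in at most $4m^2L/\gamma$. By (1), the load is at most $\ell/3$.

**Load of the second family.** A key occurs in at most one block. Fix a query $y$ and a group $\Gamma$. If $y\in T_{\Gamma,I}$, then $y$ visits every node on the path to $I$ and spreads at fewer than $\gamma N/4$ of them.

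To count these paths, first choose the set of depths at which $y$ spreads. There are at most $2^N$ choices. The path has at most $m$ continuations at each chosen depth, and at most six at every other depth. The number of paths is therefore at most
$$2^N6^Nm^{\gamma N/4}\le m^{\gamma N/2}.$$
There are at most $J$ groups, so (2) bounds the load by $\ell/3$.

**Load of the third family.** The load is at most $J'(50\kappa'\tau^{1/3})^\gamma$. Since $J'$ and $\kappa'$ do not depend on $\tau$, this is at most $\ell/3$ when $\tau$ is small enough.

**Vectors of arbitrary length.** Let $\tau'$ be the constant just obtained for unit vectors and load $\ell/2$. Choose $\rho_0\in(0,1)$ with $\rho_0^\gamma\le\ell/4$, and put $\tau:=\rho_0^2\tau'$.

Let $X_0$ and $Y_0$ consist of the vectors of norm at most $\rho_0$. Take the blocks $X_0\times Y$ and $(X\setminus X_0)\times Y_0$, each of width $\rho_0$.

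Normalize the remaining vectors. The resulting pair is $\tau'$-nonnegative, and every original contact becomes a contact at threshold $\tau'$. Decompose this pair and take the preimages of its blocks. A slab that contains a unit vector also contains its shorter multiples, so the widths remain valid. The total load is at most $\ell/2+2\rho_0^\gamma\le\ell$. ∎

The construction uses only arithmetic, square roots and comparisons. On sets of constant size, it takes constant time.

## 9 The Search Tree

This section applies Theorem 8.1 recursively. Section 9.1 states the result, Section 9.2 describes the tree, and Section 9.3 analyzes it.

### 9.1 Statement

**Theorem 9.1.** For every $\gamma_0\in(0,1)$ there is a constant $c\ge1$ with the following property. Suppose that

- $p_1,\dots,p_n\in\mathbb R^5$ have norm at most $U$, where $U\ge1$;
- $\Lambda\ge1$.

In time $O(nU^{\gamma_0})$, one can build a family of nonempty *canonical sets* of indices, of total size $O(nU^{\gamma_0})$. Given a probe $a\in\mathbb R^5$ with $\|a\|\le U$, a search takes time $O(U^{\gamma_0})$ and has one of two outcomes:

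- It correctly reports that $\langle p_j,a\rangle<0$ for some $j$.
- It returns $O(U^{\gamma_0})$ pairwise disjoint canonical sets. Every index in their union has $|\langle p_j,a\rangle|\le c\Lambda$, and every other index has $\langle p_j,a\rangle>\Lambda$.

### 9.2 Construction

Put $\gamma:=\gamma_0/10$ and $\theta_1:=1$. For $r=1,\dots,5$, define
$$\tau_r:=\tau\big(r,\gamma,\tfrac12(\theta_r/16)^\gamma\big),\qquad\theta_{r+1}:=\tau_r/10 .$$
Let $c:=2/\min_r\tau_r$.

**Nodes.** A node stores a nonempty index set $A$ and invertible $5\times5$ matrices $F,G$. We maintain two invariants:

- $\|F^{-1}p_j\|\le1$ for every $j\in A$;
- $\|G^{-1}a\|\le1$ for every probe that reaches the node.

At the root, $A=[n]$ and $F=G=UI$.

Multiply $F$ and $G$ on the right by orthogonal matrices so that
$$F^\top G=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_5),\qquad\sigma_1\ge\dots\ge\sigma_5>0 .$$
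This preserves the invariants. If $\sigma_1\le c\Lambda$, the node is a leaf and $A$ is a canonical set.

**Rounding.** At any other node, let $r$ be the least index with $\sigma_{r+1}\le\theta_{r+1}\sigma_1$, where $\sigma_6:=0$. Then $\sigma_r\ge\theta_r\sigma_1$.

Obtain $x_j\in\mathbb R^r$ from $F^{-1}p_j$ by keeping the first $r$ coordinates and rounding them toward zero to multiples of $\tau_r/30$. Obtain $y_a$ from $\sigma_1^{-1}\Sigma G^{-1}a$ in the same way. Both vectors belong to a constant-size grid in the unit ball.

Truncation and the two roundings each change the normalized inner product by at most $\tau_r/10$. Hence
$$\big|\sigma_1^{-1}\langle p_j,a\rangle-\langle x_j,y_a\rangle\big|<\tau_r/2 . \tag{7}$$

Let $X:=\{x_j:j\in A\}$. Let $Y$ consist of all grid points in the unit ball whose inner product with every element of $X$ is at least $-\tau_r$. Decompose $(X,Y)$ by Theorem 8.1.

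**Children.** Each block $S\times T$ of width $\rho$ gives a child with index set $\{j\in A:x_j\in S\}$. Put $\beta:=2\rho/\theta_r$. The load bound says that
$$\sum(8\beta)^\gamma\le1/2, \tag{8}$$
where the sum is over the blocks containing any one key or query. In particular, $\beta<1$.

For a unit vector $u$, write $D_u:=I-(1-\beta)uu^\top$. Let $u_0$ be the normal of the block's slab, padded with zeros to lie in $\mathbb R^5$.

- Suppose the slab contains $S$. Since $\rho\ge\tau_r$, every index of the child has $|\langle u_0,F^{-1}p_j\rangle|\le2\rho\le\beta$. Put $u:=u_0$, and replace $F$ by $\sqrt2FD_u$.
- Otherwise the slab contains $T$. Every probe with $y_a\in T$ has $|\langle\sigma_1^{-1}\Sigma u_0,G^{-1}a\rangle|\le2\rho$. Put $u:=\Sigma u_0/\|\Sigma u_0\|$. Since $\|\Sigma u_0\|\ge\theta_r\sigma_1$, we get $|\langle u,G^{-1}a\rangle|\le\beta$. Replace $G$ by $\sqrt2GD_u$.

If $\|z\|\le1$ and $|\langle u,z\rangle|\le\beta$, then $\|D_u^{-1}z\|^2\le2$. So the invariants hold at the child in both cases.

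**Searching.** At a leaf, return its set. At an internal node, compute $y_a$. If $y_a\notin Y$, stop the entire search and report a negative inner product. Otherwise, visit every child whose block has $y_a\in T$.

### 9.3 Analysis

Define the potential of a node by $\Phi:=\det(I+\Sigma^2)^{1/2}\ge1$.

**Lemma 9.2.** A child with parameter $\beta$ has potential $\Phi'\le8\beta\Phi$.

*Proof.* The singular values at the child are those of $\sqrt2D_u\Sigma$. Thus
$$\begin{aligned}
(\Phi')^2&\le32\det(I+D_u\Sigma^2D_u)\\
&=32\beta^2\det\big(I+\Sigma^2+(\beta^{-2}-1)uu^\top\big)\\
&=32\Phi^2\big(\beta^2+(1-\beta^2)\,u^\top(I+\Sigma^2)^{-1}u\big)\\
&\le32\Phi^2(\beta^2+\sigma_r^{-2})\\
&\le64\beta^2\Phi^2 .
\end{aligned}$$
The second step factors out $D_u$, and the third is the matrix determinant lemma. The fourth holds because $u$ is supported on the first $r$ coordinates. The last uses $\beta\sigma_r\ge2\tau_r\sigma_1\ge1$. ∎

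*Proof of Theorem 9.1.*

**Proof of size and time.** By (8) and Lemma 9.2, the potential falls by a factor of at least two along every edge. Since $\Phi\ge1$, the tree is finite.

We claim that an index occurs in at most $2\Phi^\gamma$ nodes of a subtree whose root has potential $\Phi$. By induction, the number is at most
$$1+2\Phi^\gamma\sum(8\beta)^\gamma\le1+\Phi^\gamma\le2\Phi^\gamma .$$
The same induction bounds the number of nodes visited by a probe.

At the root, $\Phi=(1+U^4)^{5/2}$, so $\Phi^\gamma=O(U^{\gamma_0})$. Building a node takes time $O(|A|)$, and visiting it takes constant time. The stated bounds follow.

**Proof of correctness.** If $y_a\notin Y$ at a visited node, then (7) shows that some inner product is negative.

Suppose this never happens, and fix an index $j$. The blocks at each node are disjoint, so the visited nodes containing $j$ form a single path. In particular, the returned sets are disjoint.

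If the path ends at a leaf, the invariants give $|\langle p_j,a\rangle|\le\sigma_1\le c\Lambda$. If it ends at an internal node, then $(x_j,y_a)$ lies in no block and is therefore not a contact. By (7), $\langle p_j,a\rangle>\tau_r\sigma_1/2>\Lambda$. ∎

## 10 A Barrier at Head Dimension Five

Hopcroft's problem asks whether any of $n$ given points in the plane lies on any of $n$ given lines. Its classical algorithms take about $n^{4/3}$ time. The following consequences of the lifting in [Eri96] show why our result stops at dimension four.

**Proposition 10.1.**

- **Part 1.** Hopcroft's problem with polynomially bounded integer coordinates and coefficients reduces in linear time to attention with $d=d_v=5$ and $B,1/\epsilon\le n^{O(1)}$.
- **Part 2.** Theorem 9.1 is false in $\mathbb R^6$.

*Proof of Part 1.* Map a point $(s,t)$ to the key $(s^2,st,t^2,s,t)$, and use the same vector as its value. For a line with coefficients $(a_0,a_1,a_2)$, the squared residual $R=(a_0+a_1s+a_2t)^2$ is an affine function of the key. It is an integer in $[0,W]$ for some $W=n^{O(1)}$.

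Choose the query so that its scores equal $-\lambda R$ up to a common additive constant, where $\lambda=\lceil\log_2(4nW)\rceil$. If the line contains a point, the softmax average of $R$ is at most $nWe^{-\lambda}\le1/4$. Otherwise, that average is at least $1$. The average is an affine function of the attention output, so inverse polynomial accuracy distinguishes the two cases. ∎

*Proof of Part 2.* Take the $n=2b^3$ points of $[b]\times[2b^2]$, and the $b^3$ lines with slope in $[b]$ and intercept in $[b^2]$. They have $b^4$ incidences.

Set $\Lambda=1$. Write $2cR$ as the inner product of a point vector and a line vector in $\mathbb R^6$, each of norm $n^{O(1)}$. All these inner products are nonnegative, so each search must return exactly the points on its line.

Two distinct lines share at most one point. A canonical set with at least two elements can therefore be returned for at most one line. Hence the total size of the canonical sets, plus the total number of returned sets, is at least $b^4=\Omega(n^{4/3})$. This contradicts the bounds of Theorem 9.1 when $\gamma_0$ is small. ∎

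## 11 Main Result

Below, $c$ is the constant of Theorem 9.1 for $\gamma_0=\gamma/4$.

**Algorithm 1.** Attention with head dimension four.

*Preprocessing.*

1. Set $p_j:=(k_j,1)$ and $\Lambda:=2c+\lceil\log_2(4nB/\epsilon)\rceil$.
2. Build two trees $\mathcal T_1$ and $\mathcal T_\Lambda$ by Theorem 9.1, with thresholds $1$ and $\Lambda$.
3. Set $D:=\lceil e^2c\Lambda\rceil$. Let $\Psi$ be the Taylor polynomial of $e^{-s}$ at zero, of degree $D-1$.
4. For each canonical set $A$ of $\mathcal T_\Lambda$ and each multi-index $\alpha$ with $|\alpha|<D$, store $\sum_{j\in A}k_j^\alpha$ and $\sum_{j\in A}k_j^\alpha v_j$.

*Answering a query $q$.*

1. Start with the interval $[-4B^2,4B^2+1]$. Repeatedly search $\mathcal T_1$ with the probe $(-q,z_0)$, where $z_0$ is the midpoint of the interval.
   - If the search reports a negative inner product, keep the upper half.
   - If it returns no sets, keep the lower half.
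   - Otherwise, stop and put $z:=z_0+c$.
2. Search $\mathcal T_\Lambda$ with the probe $(-q,z)$. Define $w_j:=\Psi(z-\langle q,k_j\rangle)$ for the returned indices, and $w_j:=0$ for the others.
3. Compute $\sum_jw_j$ and $\sum_jw_jv_j$ from the stored moments. Output $\sum_jw_jv_j\big/\sum_jw_j$.

**Theorem 11.1 (Main result).** Suppose that

- $\gamma\in(0,1)$ is fixed, $B\ge2$, and $\epsilon\in(0,1/2)$;
- the $n$ keys and all queries lie in $[-B,B]^4$;
- the values lie in $[-B,B]^{d_v}$.

Put $\mathsf T:=d_vB^\gamma\log^4(nB/\epsilon)$. Then the following hold deterministically.

- **Part 1.** Algorithm 1 has preprocessing time $O(n\mathsf T)$ and query time $O(\mathsf T)$. Its output is within $\epsilon$ of $\mathsf{Att}(q)$ in every coordinate. Moreover, $e^z\sum_jw_j$ approximates $\sum_j\exp(\langle q,k_j\rangle)$ within a factor $1\pm\epsilon$.
- **Part 2.** If up to $n$ key–value pairs arrive one at a time, the same accuracy is achieved with amortized insertion time and query time $O(\mathsf T\log n)$.
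- **Part 3.** If the keys and queries are integral, a key of maximum inner product can be found in time $O(B^\gamma)$ per query, after $O(nB^\gamma)$ preprocessing time.

*Proof.* Let $\mu:=\max_j\langle q,k_j\rangle$. Note that $\langle p_j,(-q,z)\rangle=z-\langle q,k_j\rangle$.

**Locating the maximum.** A negative report implies $z_0<\mu$. An empty answer implies $z_0>\mu+1$. Thus the search interval always contains $[\mu,\mu+1]$, and bisection stops after $O(\log B)$ searches.

When it stops, every score is at most $z_0+c$, and every returned key has score at least $z_0-c$. Hence
$$\mu\le z\le\mu+2c. \tag{9}$$

**Proof of accuracy in Part 1.** Put $s_j:=z-\langle q,k_j\rangle$ and $Z:=\sum_je^{-s_j}$. By (9), every $s_j$ is nonnegative and $Z\ge e^{-2c}$. In particular, the search in $\mathcal T_\Lambda$ cannot report a negative inner product.

An omitted index has $e^{-s_j}\le e^{-\Lambda}$. A returned index has $0\le s_j\le c\Lambda$, so its Taylor error is at most
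$$(c\Lambda)^D/D!\le(ec\Lambda/D)^D\le e^{-D}\le e^{-\Lambda}.$$
Consequently,
$$\sum_j|w_j-e^{-s_j}|\le ne^{-\Lambda}\le\frac{\epsilon}{4B}\,Z .$$
This proves the claim about the normalizing sum, and gives $\sum_jw_j\ge Z/2$.

Let $o:=\mathsf{Att}(q)$. Since $\sum_je^{-s_j}(v_j-o)=0$ and $\|v_j-o\|_\infty\le2B$, we have
$$\left\|\frac{\sum_jw_jv_j}{\sum_jw_j}-o\right\|_\infty=\frac{\big\|\sum_j(w_j-e^{-s_j})(v_j-o)\big\|_\infty}{\sum_jw_j}\le\epsilon .$$

**Proof of running time in Part 1.** All points and probes have norm at most $U=O(B^2)$, so $U^{\gamma/4}=O(B^{\gamma/2})$. Bisection takes time $O(B^{\gamma/2}\log B)=O(B^\gamma)$.

There are $O(D^4)$ monomials of degree below $D$ in four variables. Computing the moments therefore takes time $O(nB^{\gamma/2}d_vD^4)$.

For a query, expand $\Psi(z-\langle q,k\rangle)$ as a polynomial in $k$, in time $O(D^4)$. Combining its coefficients with the moments takes time $O(d_vD^4)$ per returned set. The sets are disjoint, so no key is counted twice. Since $D=O(\log(nB/\epsilon))$, the bounds follow.

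**Proof of Part 2.** Use the logarithmic method of [BS80]. Keep the keys in $O(\log n)$ buckets whose sizes are distinct powers of two, and rebuild when two buckets merge. Each key takes part in $O(\log n)$ rebuilds.

For a query, perform the bisection in every bucket, and let $z$ be the largest resulting value. Then (9) holds for the whole key set. Use this common $z$ in all buckets and add their sums. The accuracy proof is unchanged.

**Proof of Part 3.** Multiply the keys by $3c$, and build only $\mathcal T_1$. Any key returned at the end of bisection has score within $2c$ of the maximum. Distinct scores now differ by at least $3c$, so this key is a maximizer. ∎

**Corollary 11.2 (Three-dimensional data).** Fix $\gamma>0$. Let $a_1,\dots,a_n\in\mathbb R^3$ have biases $\beta_j\in\mathbb R$, and let $\sigma>0$ be a bandwidth. Suppose that all coordinates (including those of the queries), the biases, $1/\sigma$ and $1/\epsilon$ are polynomially bounded in $n$. After $O(n^{1+\gamma})$ preprocessing time, each of the following takes time $O(n^\gamma)$ for a query $x\in\mathbb R^3$:

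- approximating $\sum_j\exp(\beta_j-\|x-a_j\|^2/\sigma)$ within a factor $1\pm\epsilon$;
- finding an exact nearest neighbor of $x$, when all coordinates are integers.

*Proof.* We have
$$\beta_j-\|x-a_j\|^2/\sigma=\big\langle(2x/\sigma,1),\,(a_j,\beta_j-\|a_j\|^2/\sigma)\big\rangle-\|x\|^2/\sigma ,$$
and the last term does not depend on $j$. Apply Theorem 11.1 with a sufficiently small exponent. Part 1 gives the first claim. Part 3, with $\sigma=1$ and $\beta_j=0$, gives the second. ∎
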